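# The Price of Composition for PCTL$^*$ Equivalence of Finite Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Zhang, Godskesen and Nielson introduced bisimulations for the PCTL and PCTL$^*$ equivalences of probabilistic automata, and observed that neither equivalence is preserved by parallel composition. We ask how large the failure can be, and answer exactly for finite automata under interleaving. If $k$ components of a system are replaced by PCTL$^*$-equivalent ones, an LTL property of maximal probability $y$ acquires maximal probability at most $y\sum_{l=0}^k\ln^l(1/y)/l!$. This bound is independent of the context, the number of states and the length of the runs, and it is best possible for all $k$ and $y$. For one component, the supremum of the additive error is $1/e$. Moreover, each scheduler of one system is matched by a scheduler of the other within $k$ nats of relative entropy on infinite traces. The probability bound also holds when the next operator is removed from both the equivalence and the property. For PCTL equivalence there is no such bound: in a non-probabilistic context, one replacement can move a probability from almost $0$ to almost $1$.

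## 1. Introduction

Probabilistic automata (PAs) [12] model systems that make both nondeterministic and random choices. Their properties are commonly written in PCTL or PCTL$^*$. Since a large system is often a parallel composition of small ones, it is attractive to minimize the components first and compose them afterwards. Probabilistic bisimilarity justifies this procedure, but it separates states that no formula separates. Song, Zhang, Godskesen and Nielson [13] therefore introduced coarser bisimulations matching the logics. They also showed that these relations, beyond depth one, are not preserved by composition.

In their example, a state $s$ chooses between the distributions $(0.3,0.3,0.4)$ and $(0.5,0.4,0.1)$ over three absorbing states. A state $r$ has the further choice $(0.4,0.3,0.3)$. Every *set* of successors has the same maximal probability from both, so they are PCTL$^*$-equivalent. A coin running in parallel, however, lets a formula give the successors the *weights* $(0.6,0,0.4)$. The optimum is then $0.34$ for $s$ and $0.36$ for $r$.

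How large can this discrepancy be? One would expect that repeating the experiment drives it to $1$. For PCTL equivalence we show that it does. For PCTL$^*$ equivalence it does not. Informally, an automaton that can repeat an experiment many times also produces many different probabilities on its own. The logic can use these as weights without any context, which forces equivalent states to agree more closely. We turn this trade-off into a concave invariant that loses nothing from one step to the next.

Put
$$g_k(y)=y\sum_{l=0}^{k}\frac{\ln^l(1/y)}{l!}\quad(0<y\le1),\qquad g_k(0)=0 .$$
All automata in this paper are finite, and composition is the interleaving of [13]. The results are as follows.

- Replacing $k$ components by PCTL$^*$-equivalent ones raises the maximal probability of an LTL property from $y$ to at most $g_k(y)$ (Theorem 4.3). For instance, a failure bound of $10^{-9}$ established after minimizing one component certifies $2.2\cdot10^{-8}$ for the original system.
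- Every scheduler can be imitated within $k$ nats over the whole run (Theorem 4.5). Nested formulas survive if each threshold is relaxed once, and formulas with thresholds $0$ and $1$ are preserved exactly (Theorem 4.6).
- The bound $g_k$ is optimal, already with three transitions per state and a single coin toss as context. With two transitions per state there is no error at all (Section 4.4).
- For one component, $i$-depth equivalence and LTL formulas of depth $n$, the optimal bound is $g_{\lceil (n-1)/i\rceil}$ (Theorem 5.1). For PCTL equivalence the error can be arbitrarily close to $1$ (Theorem 5.2).
- For the equivalence induced by PCTL$^*$ without next, and next-free LTL properties, the optimal bound is again $g_k$ (Theorem 6.2).

**Organization of the paper.** Sections 2 and 3 fix notation and introduce the spectrum of an equivalence class. Section 4 treats PCTL$^*$ equivalence, Section 5 the coarser strong equivalences, and Section 6 the weak ones. Earlier work is discussed in Section 7, and open questions in Section 8.

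## 2. Preliminaries

**Distributions.** We write $\mathcal D_s$ for the Dirac distribution at $s$. For probability measures $\alpha,\beta$, let $\mathrm{TV}(\alpha,\beta)=\sup_E|\alpha(E)-\beta(E)|$, and let $\mathrm{KL}(\alpha\|\beta)$ be the relative entropy with natural logarithms. For measures on infinite words over a finite alphabet, each quantity is the nondecreasing limit of its values on the first $n$ letters.

**Rounding.** Let $\{0,1\}\subseteq V\subseteq[0,1]$, and let $U$ be uniform on $(0,1]$. Define
$$Z_V=\inf\{v\in V: v\ge U\}.$$
A finite $V$ is always listed as $1=v_0>\dots>v_m>v_{m+1}=0$. In that case $Z_V=v_l$ with probability $v_l-v_{l+1}$, and for $z\ge0$ we put $\lfloor z\rfloor_V=\max\{v\in V:v\le z\}$.

**Averaging operators.** Let $\Gamma$ be the set of bounded, continuous, concave, nondecreasing functions $\gamma:[0,\infty)\to\mathbb R$. Define
$$(K_V\gamma)(y)=\mathbb E\,\gamma(y/Z_V),\qquad K=K_{[0,1]}.$$
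These operators map $\Gamma$ to $\Gamma$, preserve the pointwise order, and commute. If $V\subseteq V'$, then $Z_V\ge Z_{V'}$, so $K_V\gamma\le K_{V'}\gamma\le K\gamma$.

Let $\gamma_0(z)=\min(1,z)$. For finite $V$ we have $\lfloor z\rfloor_V=\sum_{l\le m}(v_l-v_{l+1})\mathbf 1[v_l\le z]$. Hence
$$(K_V\gamma_0)(y)=\sum_{l\le m}(v_l-v_{l+1})\min(1,y/v_l)=\int_0^1\lfloor y/\theta\rfloor_V\,d\theta. \tag{1}$$
For independent uniform $U_0,\dots,U_k$ and $y\in[0,1]$,
$$(K^k\gamma_0)(y)=\Pr(U_0\cdots U_k\le y)=g_k(y), \tag{2}$$
because $-\ln(U_0\cdots U_k)$ has the Gamma distribution of shape $k+1$. In particular, $g_k$ is an increasing homeomorphism of $[0,1]$.

Put $\Delta_k=\max_y(g_k(y)-y)$. For $k\geq 1$, differentiation places the maximum at $\ln(1/y)=(k!)^{1/k}$. Thus $\Delta_0=0$, $\Delta_1=1/e$, $\Delta_2\approx0.587$ and $\Delta_3\approx0.726$.

## 3. Probabilistic automata, logics and equivalences

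### 3.1. Probabilistic automata

A PA has a finite set $S$ of states, labelled with atomic propositions. Each state $s$ has a finite, nonempty set of transitions $s\to\mu$, where $\mu$ is a distribution on $S$. A scheduler selects the next transition, possibly at random, from the path so far. For a bounded measurable function $f$ of the path, put
$$\mathrm{Val}_s(f)=\sup_\sigma\mathbb E_{\sigma,s}[f].$$
Events and path formulas are identified with their indicators.

In an interleaving $\mathcal P_1\parallel\mathcal P_2$, the states are pairs, the label of a pair is the product of the two labels, and each transition moves one coordinate by one of its own transitions.

We use three standard facts; see [1, Section 10.6] for (F1) and (F2).

- **(F1)** Finite-horizon values are computed by backward induction. Maximal and minimal probabilities of an until formula are the limits of those of its step-bounded versions.
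- **(F2)** Optimal probabilities of path formulas are attained. For reachability with nonnegative terminal payoffs, one memoryless deterministic scheduler is maximizing from all states. If some scheduler stays in a set $C$ forever with positive probability, then from some state of $C$ some scheduler does so surely.
- **(F3)** A strategy with private randomness and memory induces the same law on paths as some scheduler: condition its choice on the path so far. Hence the path measures from a state form a convex set. This set is weakly compact, being a continuous image of a product of simplices.

### 3.2. Logical equivalences

We use the logics of [13], in which $s\models\mathcal P_{\bowtie q}(\psi)$ means that $\psi$ has probability $\bowtie q$ under every scheduler. An *LTL formula* is a path formula without probability operators. The *depth* of an until-free path formula is its nesting depth of $\mathsf X$, with state subformulas counting as depth $0$. A bounded until $\mathsf U^{\le n}$ between state formulas abbreviates a formula of depth $n$.

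| Symbol | Equivalence induced by | Name of the bisimulation in [13] |
|---|---|---|
| $\sim$ | PCTL$^*$ | strong |
| $\sim_i$ | until-free PCTL$^*$ with path formulas of depth at most $i$ | strong $i$-depth |
| $\sim^{\mathsf b}$ | PCTL, including bounded until | strong branching |
| $\approx$ | PCTL$^*$ without next | weak |
| $\approx^{\mathsf b}$ | PCTL without next and bounded until | branching |

We take the logical descriptions as the definitions. Since $S$ is finite, every class $C$ is defined by a state formula $\varphi_C$ of the corresponding logic. Probabilistic bisimilarity $\sim_{\mathsf P}$ is a congruence contained in $\sim$ [12, 13].

### 3.3. Exact equivalences and spectra

Let $\mathcal R$ be an equivalence on $S$, and let $Q=S/\mathcal R$. The *trace* of a path is its sequence of classes. An *$n$-step payoff* is a function $Q^{n+1}\to[0,\infty)$, applied to the first $n+1$ letters of the trace. An *$n$-step event* is such a payoff with values in $\{0,1\}$.

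**Definition 3.1.** The equivalence $\mathcal R$ is *$n$-exact* if related states give the same value to every $n$-step event. In that case, for $s\in C\in Q$, put
$$V^n_C=\{\mathrm{Val}_s(E): E\text{ is an $n$-step event}\}.$$
If $\mathcal R$ is $n$-exact for all $n$, it is *exact*, and $\bigcup_nV_C^n$ is the *spectrum* of $C$.

An $n$-exact equivalence is $m$-exact for $m\le n$. The sets $V_C^n$ are finite and increase with $n$, starting from $V_C^0=\{0,1\}$.

**Lemma 3.2.** *The relation $\sim_n$ is $n$-exact, and $\sim$ is exact. Conversely, an $n$-exact equivalence that respects labels is contained in $\sim_n$.*

*Proof.* Using the formulas $\varphi_C$, every $n$-step event can be written as a path formula $\psi$ of depth at most $n$. Moreover, $s\models\mathcal P_{\le q}(\psi)$ iff $\mathrm{Val}_s(\psi)\le q$. This gives the first two claims.

For the converse, use induction on state formulas. If the state subformulas of a path formula $\psi$ of depth at most $n$ define unions of classes, then $\psi$ and $\neg\psi$ are $n$-step events. So related states have the same maximal and minimal probability of $\psi$, and both are attained. ∎

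For $x\in\mathbb R^Q$, put
$$h_s(x)=\max_{s\to\mu}\sum_{D\in Q}\mu(D)x_D.$$
This function is monotone and positively homogeneous.

**Lemma 3.3.** *Let $\mathcal R$ be $n$-exact with $n\ge1$, and let $s,r\in C$. For every $c\in\prod_DV_D^{n-1}$ we have $h_s(c)=h_r(c)\in V_C^n$.*

*Proof.* For each $D$, choose an $(n-1)$-step event $E_D$ with value $c_D$ on $D$. Let $E$ consist of the words $D_0D_1\dots D_n$ with $D_1\dots D_n\in E_{D_1}$. By backward induction, $\mathrm{Val}_s(E)=h_s(c)$ and $\mathrm{Val}_r(E)=h_r(c)$. ∎

## 4. Composition under strong bisimulation

### 4.1. A single step

Lemma 3.3 compares $h_s$ and $h_r$ only on a finite grid. The next lemma extends the comparison to all nonnegative vectors, in a form that can be iterated.

**Lemma 4.1.** *Let $\mathcal R$ be $n$-exact with $n\ge1$, and let $s,r\in C$. For $\gamma\in\Gamma$ and $y\in[0,\infty)^Q$,*
$$h_s\Big(\big((K_{V_D^{n-1}}\gamma)(y_D)\big)_{D\in Q}\Big)\le (K_{V_C^n}\gamma)\big(h_r(y)\big).$$

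*Proof.* Fix $s\to\mu$. We must show
$$\sum_D\mu(D)\,(K_{V_D^{n-1}}\gamma)(y_D)\le(K_{V_C^n}\gamma)(h_r(y)). \tag{3}$$
Both sides are linear in $\gamma$, and they agree on constants. They evaluate $\gamma$ only within some finite set $0=z_0<\dots<z_N$. Let $a_l$ be the slope of the chord of $\gamma$ over $[z_{l-1},z_l]$, and put $a_{N+1}=0$. On this finite set,
$$\gamma(z)=\gamma(0)+\sum_{l=1}^N(a_l-a_{l+1})\,z_l\,\gamma_0(z/z_l),$$
and the coefficients in the sum are nonnegative. Since $h_r$ is positively homogeneous, it suffices to prove (3) for $\gamma=\gamma_0$ and all $y$.

For $\theta\in(0,1]$, put $c^\theta_D=\lfloor y_D/\theta\rfloor_{V_D^{n-1}}$. By Lemma 3.3, the number $h_s(c^\theta)=h_r(c^\theta)$ belongs to $V_C^n$. By monotonicity it is at most $h_r(y)/\theta$. Therefore
$$\sum_D\mu(D)\,c_D^\theta\le h_s(c^\theta)\le\big\lfloor h_r(y)/\theta\big\rfloor_{V_C^n}.$$
Integrating over $\theta$ and applying (1) to both sides gives (3). ∎

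### 4.2. The composition theorem

Consider a system $\mathcal P_1\parallel\dots\parallel\mathcal P_k\parallel\mathcal T$. Each *component* $\mathcal P_j$ carries an equivalence $\mathcal R_j$, and the *context* $\mathcal T$ is any PA. Traces of the system are taken with respect to
$$\mathcal R=\mathcal R_1\times\dots\times\mathcal R_k\times\mathrm{Id}.$$
For a class $\mathbf C=(C_1,\dots,C_k,t)$, write $K^n_{\mathbf C}=K_{V^n_{C_1}}\cdots K_{V^n_{C_k}}$. Each set $V^n_{C_j}$ is computed in the component alone, so this operator does not depend on $t$.

**Proposition 4.2.** *Let all $\mathcal R_j$ be $n$-exact, and let $u,u'\in\mathbf C$. For every $n$-step payoff $f$ and every $\gamma\in\Gamma$,*
$$\mathrm{Val}_u(\gamma\circ f)\le (K^n_{\mathbf C}\gamma)\big(\mathrm{Val}_{u'}(f)\big)\le(K^k\gamma)\big(\mathrm{Val}_{u'}(f)\big).$$

*Proof.* The second inequality follows from $K_V\le K$ on $\Gamma$. We prove the first by induction on $n$. For $n=0$, both sides equal $\gamma(f(\mathbf C))$.

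Let $n\ge1$, and let $f'=f(\mathbf C,\cdot)$ be the remaining $(n-1)$-step payoff. For each class $\mathbf D$ of the system, put $y(\mathbf D)=\min_{z\in\mathbf D}\mathrm{Val}_z(f')$. The induction hypothesis gives $\mathrm{Val}_z(\gamma\circ f')\le(K^{n-1}_{\mathbf D}\gamma)(y(\mathbf D))$ for all $z\in\mathbf D$. By backward induction, some transition $u\to\pi$ therefore satisfies
$$\mathrm{Val}_u(\gamma\circ f)\le\sum_{\mathbf D}\pi(\mathbf D)\,(K^{n-1}_{\mathbf D}\gamma)(y(\mathbf D)). \tag{4}$$
Also, every transition $u'\to\pi'$ satisfies
$$\sum_{\mathbf D}\pi'(\mathbf D)\,y(\mathbf D)\le\mathrm{Val}_{u'}(f). \tag{5}$$

*Case 1: $\pi$ moves the context.* The same move is available at $u'$ and gives the same distribution on classes. All classes in its support have the operator $K^{n-1}_{\mathbf C}$. By Jensen's inequality and (5), the right side of (4) is at most $(K^{n-1}_{\mathbf C}\gamma)(\mathrm{Val}_{u'}(f))$. Finally, $K^{n-1}_{\mathbf C}\gamma\le K^n_{\mathbf C}\gamma$.

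*Case 2: $\pi$ moves component $j$.* Put
$$\chi=\Big(\prod_{l\ne j}K_{V^{n-1}_{C_l}}\Big)\gamma\in\Gamma.$$
For a class $D$ of $\mathcal R_j$, let $y_D$ be the value of $y$ at the class obtained from $\mathbf C$ by replacing $C_j$ with $D$. By Lemma 4.1, the right side of (4) is at most
$$h_{u_j}\Big(\big((K_{V_D^{n-1}}\chi)(y_D)\big)_D\Big)\le(K_{V^n_{C_j}}\chi)\big(h_{u'_j}((y_D)_D)\big).$$
By (5), $h_{u'_j}((y_D)_D)\le\mathrm{Val}_{u'}(f)$. Since $K_{V^n_{C_j}}\chi\le K^n_{\mathbf C}\gamma$, the claim follows. ∎

**Theorem 4.3.** *Let all $\mathcal R_j$ be exact, let $u\mathrel{\mathcal R}u'$, and let $V_j$ be the spectrum of the class of $u_j$. For every Borel set $E$ of traces,*
$$\mathrm{Val}_u(E)\le(K_{V_1}\cdots K_{V_k}\gamma_0)\big(\mathrm{Val}_{u'}(E)\big)\le g_k\big(\mathrm{Val}_{u'}(E)\big).$$
*In particular, if $s_j\sim r_j$ for all $j$, then for every context state $t$ and LTL formula $\psi$,*
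$$\mathrm{Val}_{r_1\parallel\dots\parallel r_k\parallel t}(\psi)\le g_k\big(\mathrm{Val}_{s_1\parallel\dots\parallel s_k\parallel t}(\psi)\big).$$

*Proof.* Put $G=K_{V_1}\cdots K_{V_k}\gamma_0$. This function is continuous and nondecreasing, and $G\le g_k$ on $[0,1]$ by (2). For $n$-step events, the claim follows from Proposition 4.2 with $\gamma=\gamma_0$.

Let $F$ be closed. Let $F_n$ consist of the traces that share their first $n+1$ letters with a member of $F$, so that $F_n\downarrow F$. Choose trace measures $\beta_n$ from $u'$ that are optimal for $F_n$, and a weak limit point $\beta$ of them. By (F3), $\beta$ is a trace measure from $u'$. Each $F_m$ is clopen, and $\beta_n(F_m)\ge\beta_n(F_n)$ for $n\ge m$. Hence $\beta(F)\ge\lim_n\mathrm{Val}_{u'}(F_n)$, and
$$\mathrm{Val}_u(F)\le\lim_nG(\mathrm{Val}_{u'}(F_n))\le G(\mathrm{Val}_{u'}(F)).$$

For Borel $E$ and any trace measure $\alpha$ from $u$, inner regularity now gives
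$$\alpha(E)=\sup_{F\subseteq E\text{ closed}}\alpha(F)\le G(\mathrm{Val}_{u'}(E)).$$
The last claim follows because $\sim$ is exact and respects labels. ∎

**Remark 4.4.** Two different automata are compared inside their disjoint union. This covers minimization. Form a quotient by $\sim$ in which each class keeps the transitions of one or more of its members, lifted to classes. By Lemma 3.3 and induction on $n$, a quotient state gives every $n$-step event the same value as its members. So the equivalence that adds each quotient state to its class is exact, and Theorem 4.3 applies in both directions.

### 4.3. Schedulers and nested formulas

In Theorem 4.3 the scheduler at $u'$ may depend on the event. We next obtain schedulers that do not.

**Theorem 4.5.** *Let all $\mathcal R_j$ be exact, and let $u\mathrel{\mathcal R}u'$. For every scheduler at $u$, with trace measure $\alpha$, there are schedulers at $u'$ whose trace measures $\beta,\beta'$ satisfy*
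$$\mathrm{KL}(\alpha\|\beta)\le k\qquad\text{and}\qquad \mathrm{TV}(\alpha,\beta')\le\Delta_k.$$

*Proof.* Let $\alpha_n$ be the law of the first $n+1$ letters under $\alpha$. Let $B_n$ be the compact convex set of such laws obtainable from $u'$.

Since $g_k(0)=0$, each word in the support of $\alpha_n$ has positive probability under some member of $B_n$. By averaging, $\mathrm{KL}(\alpha_n\|\cdot)$ is finite somewhere on $B_n$. It is lower semicontinuous, so it has a minimizer $\beta_n$. Put $f=\alpha_n/\beta_n$ on the support of $\alpha_n$, and $f=0$ elsewhere.

For $\eta\in B_n$, the right derivative of $\mathrm{KL}(\alpha_n\|(1-\tau)\beta_n+\tau\eta)$ at $\tau=0$ is $1-\mathbb E_\eta f$. It is nonnegative, so $\mathrm{Val}_{u'}(f)\le1$. Apply Proposition 4.2 with $\gamma(z)=\ln(\varepsilon+\min(z,\max f))$ to get
$$\mathrm{KL}(\alpha_n\|\beta_n)=\mathbb E_{\alpha_n}\ln f\le(K^k\gamma)(1)\le\mathbb E\ln\Big(\varepsilon+\frac1{U_1\cdots U_k}\Big).$$
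The right side tends to $k$ as $\varepsilon\downarrow0$.

For total variation, the minimax theorem and Proposition 4.2 with $\gamma=\gamma_0$ give
$$\min_{\eta\in B_n}\mathrm{TV}(\alpha_n,\eta)=\max_{0\le f\le1}\big(\mathbb E_{\alpha_n}f-\mathrm{Val}_{u'}(f)\big)\le\Delta_k.$$

For either bound, the trace measures from $u'$ that satisfy it on the first $n+1$ letters form a nonempty compact set. These sets decrease with $n$, and any measure in their intersection satisfies the bound on infinite traces. ∎

By (F2) and the usual dualities, every PCTL$^*$ state formula has a *positive form*. This is built from literals by $\wedge$, $\vee$ and the assertions $\mathrm P^{\max}(\psi)\rhd q$ and $\mathrm P^{\min}(\psi)\rhd q$, where $\rhd\in\{>,\ge\}$. The path formula $\psi$ is built from positive state formulas by $\wedge,\vee,\mathsf X,\mathsf U$ and release.

For $\varphi$ in positive form, obtain $\varphi^\flat$ by replacing every threshold $q$ of a $\mathrm P^{\max}$ with $g_k^{-1}(q)$, and every threshold $q$ of a $\mathrm P^{\min}$ with $1-g_k(1-q)$.

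**Theorem 4.6.** *Let each $\mathcal R_j$ be $\sim$, and let $u\mathrel{\mathcal R}u'$. For $\varphi$ in positive form, $u\models\varphi$ implies $u'\models\varphi^\flat$. In particular, $u$ and $u'$ satisfy the same PCTL$^*$ formulas with thresholds in $\{0,1\}$.*

*Proof.* We use induction on $\varphi$, for all related pairs at once. Only the probability operators need an argument. In their path formula $\psi$, replace each maximal state subformula $\varphi'$ by the set of classes that contain a state satisfying $\varphi'$. This defines a Borel set $E$ of traces. By positivity and the induction hypothesis, $\psi$ implies $E$, and $E$ implies $\psi^\flat$.

Theorem 4.3 gives
$$\mathrm{Val}_{u'}(E)\ge g_k^{-1}(\mathrm{Val}_u(E)),\qquad 1-\mathrm{Val}_{u'}(E^c)\ge1-g_k(\mathrm{Val}_u(E^c)).$$
As $g_k$ is strictly increasing, these inequalities settle $\mathrm P^{\max}$ and $\mathrm P^{\min}$ respectively. Both threshold maps fix $0$ and $1$, which gives the last claim. ∎

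### 4.4. Optimality

In all examples, each state carries one atomic proposition of its own, unless states are said to share a label.

**Example 4.7.** Let $V$ be finite. Take absorbing states $o_0,\dots,o_m$, called *outcomes*, and a further absorbing state $\bot$. The states $s$ and $r$ share a label. Both have the transitions
$$\mathcal D_\bot\qquad\text{and}\qquad v_l\mathcal D_{o_l}+(1-v_l)\mathcal D_\bot\quad(0\le l\le m).$$
In addition, $r$ has the transition $\mu^*=\sum_{l\le m}(v_l-v_{l+1})\mathcal D_{o_l}$.

Let $X$ be a nonempty set of absorbing states. If $\bot\in X$, then $X$ has value $1$ from both $s$ and $r$. Otherwise, let $l$ be the least index with $o_l\in X$. Then $X$ has value $v_l$ from $s$, and also from $r$, because $\mu^*(X)\le v_l$. By induction on formulas, a path formula determines the same set of successors from $s$ and from $r$. Hence $s\sim r$, and their spectrum is exactly $V$.

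**Theorem 4.8.** *Let $V_1,\dots,V_k$ be finite, let $s_j\sim r_j$ be given by Example 4.7 for $V_j$, and let $y\in(0,1]$. There are a Markov chain with initial state $t$, making a single random step, and an until formula $\psi$ with propositional operands, such that*
$$\mathrm{Val}_{s_1\parallel\dots\parallel s_k\parallel t}(\psi)=y,\qquad\mathrm{Val}_{r_1\parallel\dots\parallel r_k\parallel t}(\psi)=(K_{V_1}\cdots K_{V_k}\gamma_0)(y).$$
*Moreover, none of $g_k(y)$, $\Delta_k$ and $k$ can be lowered in Theorems 4.3 and 4.5.*

*Proof.* In each component, give $s$ and $r$ weight $1$, give $o_l$ weight $1/v_l$, and give $\bot$ weight $0$. Let $W$ be the product of the current weights of the components.

Let $\Lambda$ consist of $0$, $1$ and all possible values of $\min(1,yW)$. The state $t$ moves to an absorbing state $t_\lambda$, with $\lambda$ distributed as $Z_\Lambda$. Let $\mathit{goal}$ say that all components are at outcomes and the context is at some $t_\lambda$ with $\lambda\le yW$. Put
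$$\psi=(\text{the context is at }t)\ \mathsf U\ \mathit{goal}.$$
Thus $\psi$ holds exactly when the context moves and $\mathit{goal}$ holds immediately after its first move. That move succeeds with probability $\min(1,yW)$ if all components are at outcomes, and with probability $0$ otherwise.

Start from $s_1,\dots,s_k$. No available component transition increases the expectation of $W$. Consider the process that equals $yW$ until the context moves, and equals the indicator of success from then on. It is a nonnegative supermartingale starting at $y$, so $\psi$ has probability at most $y$. Sending every component to $o_0$ attains $y$.

From $r_1,\dots,r_k$, play $\mu^*$ in every component and then move the context. Now $1/W$ is a product of independent variables $Z_{V_j}$, so $\psi$ has probability $(K_{V_1}\cdots K_{V_k}\gamma_0)(y)$. By Theorem 4.3 this is the maximum.

Take every $V_j$ to be $V=\{0,1/N,\dots,1\}$, and let $N\to\infty$. Then $Z_V\to U$, so the second value tends to $g_k(y)$. This shows that $g_k(y)$ and $\Delta_k$ are optimal.

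Finally, let $\alpha$ be the trace measure of the scheduler just described, and let $W_k$ be the weight after $k$ steps. Every trace measure $\beta$ from $s_1\parallel\dots\parallel s_k\parallel t$ has $\mathbb E_\beta W_k\le1$. The variational inequality for relative entropy gives
$$\mathrm{KL}(\alpha\|\beta)\ge\mathbb E_\alpha\ln W_k-\ln\mathbb E_\beta W_k\ge k\,\mathbb E\ln(1/Z_V),$$
and the right side tends to $k$. ∎

Example 4.7 uses many transitions per state. The exact threshold is three.

**Proposition 4.9.**

1. *The bound $g_k(y)$ is approached by components with at most three transitions per state, each having at most two successors.*
2. *If every state of a PA has at most two transitions, then $\sim_1$, $\sim$ and $\sim_{\mathsf P}$ coincide on it.*

*Proof.* (1) Put $p_l=v_{l+1}/v_l$. Replace $s,r$ in Example 4.7 by states $s^l,r^l$ for $0\le l<m$, where $s^l$ and $r^l$ share a label, and put $s^m=r^m=o_m$. The transitions are
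$$\begin{aligned}
s^l&\to\ \mathcal D_{o_l},\quad p_l\mathcal D_{s^{l+1}}+(1-p_l)\mathcal D_\bot;\\
r^l&\to\ \mathcal D_{o_l},\quad p_l\mathcal D_{r^{l+1}}+(1-p_l)\mathcal D_\bot,\quad p_l\mathcal D_{r^{l+1}}+(1-p_l)\mathcal D_{o_l}.
\end{aligned}$$

We show by downward induction on $l$ that $s^l$ and $r^l$ give the same value to every set of label sequences. Let $a,b\in\{0,1\}$ be its remaining values at $o_l$ and $\bot$, and let $c$ be its common remaining value at $s^{l+1}$ and $r^{l+1}$. Checking $a=1$ and $a=0$ separately gives
$$p_lc+(1-p_l)a\le\max\big(a,\ p_lc+(1-p_l)b\big).$$
So the third transition never helps. Induction on formulas now gives $s^l\sim r^l$.

Give $s^l$ weight $1/v_l$. Both of its transitions preserve the expected weight. From $r^0$, always taking the third transition produces the distribution $\mu^*$ on outcomes. The proof of Theorem 4.8 therefore gives value $y$ on one side and at least $(K_V^k\gamma_0)(y)$ on the other.

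(2) Let $s\sim_1r$ have transitions $\mu_1,\mu_2$ and $\nu_1,\nu_2$, possibly repeated, viewed as distributions on classes. On every set $X$ of classes, the two pairs have the same maximum and, by complementation, the same minimum. So $\mu_1+\mu_2=\nu_1+\nu_2$, and the differences $a=\mu_1-\mu_2$ and $b=\nu_1-\nu_2$ satisfy $a(X)^2=b(X)^2$.

Taking sets of one and two classes gives $a(C)a(D)=b(C)b(D)$ for all $C,D$. Hence $a=\pm b$, and $\{\mu_1,\mu_2\}=\{\nu_1,\nu_2\}$. Thus $\sim_1$ is a probabilistic bisimulation. The inclusions ${\sim_{\mathsf P}}\subseteq{\sim}\subseteq{\sim_1}$ finish the proof. ∎

## 5. Coarser strong bisimulations

### 5.1. Strong $i$-depth bisimulation

It is shown in [13] that $\sim_1$ is a congruence and that $\sim_i$ is not for $i>1$. The following theorem gives the exact error for all $i$ and all formula depths.

**Theorem 5.1.** *Let $i,n\ge1$ and $d=\lceil(n-1)/i\rceil$. If $s\sim_ir$, then for every $t$ and every until-free LTL formula $\psi$ of depth at most $n$,*
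$$\mathrm{Val}_{r\parallel t}(\psi)\le g_d\big(\mathrm{Val}_{s\parallel t}(\psi)\big).$$
*For all $i$ and $n$, the function $g_d$ cannot be lowered at any point.*

*Proof.* Let $\mathcal R={\sim_i}\times\mathrm{Id}$. We first show by induction on $j$ that, for $u\mathrel{\mathcal R}u'$ and every $ji$-step payoff $f$,
$$\mathrm{Val}_u(\gamma_0\circ f)\le(K^j\gamma_0)(\mathrm{Val}_{u'}(f)). \tag{6}$$
The case $j=0$ is immediate. For $j\ge1$, define the $i$-step payoff
$$F(D_0\dots D_i)=\min_{z\in D_i}\mathrm{Val}_z\big(f(D_0\dots D_{i-1},\cdot)\big).$$
The induction hypothesis and backward induction give
$$\mathrm{Val}_u(\gamma_0\circ f)\le\mathrm{Val}_u\big((K^{j-1}\gamma_0)\circ F\big),\qquad\mathrm{Val}_{u'}(F)\le\mathrm{Val}_{u'}(f).$$
Proposition 4.2, applied to $F$ with one component and horizon $i$, now proves (6).

The relation $\mathcal R$ is $1$-exact: context moves are common to related states, and component moves are covered by the $1$-exactness of $\sim_i$. So after $n-1$ steps, the remaining value of $\psi$ depends only on the trace. It is an $(n-1)$-step payoff $f\le1$ with the same value as $\psi$. Since $n-1\le di$, inequality (6) gives the bound.

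For optimality, the case $d=0$ is a coin of bias $y$. For $d\ge1$, stack $d$ layers of Example 4.7 into a tree. Each outcome outside the last layer starts a deterministic path of $i-1$ steps, which ends at the initial state of a fresh copy. For $i=1$, the outcome is itself that initial state. Build one such tree with the transitions of $s$ and one with those of $r$, and let corresponding nodes share a label.

At most one of any $i$ consecutive steps leaves the initial state of a copy. So an $i$-step event is constant or amounts to a set of successors in a single copy. By Example 4.7, the correspondence is $i$-exact. By Lemma 3.2, the roots are $\sim_i$-equivalent.

Multiply weights along the branches, and use the context of Theorem 4.8, with $\mathit{goal}$ referring to outcomes of the last layer. These outcomes are reached in $(d-1)i+1\le n-1$ steps, so we may use $\mathsf U^{\le n}$ in place of $\mathsf U$. The same argument gives value $y$ for the first tree and at least $(K_V^d\gamma_0)(y)$ for the second. The latter tends to $g_d(y)$ as the grid $V$ is refined. ∎

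### 5.2. Strong branching bisimulation

Lemma 3.3 lets a formula continue differently after each successor. PCTL cannot do this, and no bound survives.

**Theorem 5.2.** *For every $i\ge1$ there are states with $s\sim^{\mathsf b}r$ and $s\sim_ir$ that have the following property. For every $\varepsilon>0$ there are a state $t$ of a context with only Dirac transitions, and an until formula $\psi$ with propositional operands, such that*
$$\mathrm{Val}_{s\parallel t}(\psi)\le\varepsilon,\qquad\mathrm{Val}_{r\parallel t}(\psi)\ge1-\varepsilon.$$

*Proof.* The state $s$, called the *hub*, has three distributions on the outcomes $o_1,\dots,o_4$:
$$\nu_1=(\tfrac12,0,\tfrac14,\tfrac14),\qquad\nu_2=(\tfrac14,\tfrac12,0,\tfrac14),\qquad\nu_3=(\tfrac14,\tfrac14,\tfrac12,0).$$
Every outcome returns to the hub along a common deterministic path $d_1,\dots,d_i$. The state $r$ is the hub of a disjoint copy with the same labels, and it also has the uniform distribution $\nu_0$.

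*Equivalence.* For $l=1,2,3$ we have $\nu_l\cdot x-\nu_0\cdot x=(x_l-x_{l+1})/4$. So $\nu_0$ changes the maximal or minimal expectation of $x$ only if $x$ is strictly monotone. In particular, it changes neither when $x$ takes at most three values.

An $i$-step event involves at most one choice at the hub, where it gives a $0/1$ vector. Hence corresponding states are $\sim_i$-equivalent by Lemma 3.2.

For PCTL, use induction on formulas. A next formula gives a $0/1$ vector. For $\varphi_1\mathsf U^{\le n}\varphi_2$, the maximal probability at an outcome is $0$, $1$, or the maximal probability at $d_1$ with bound $n-1$. The same holds for minimal probabilities. So these vectors take at most three values, and induction on $n$ shows that the two copies agree. Unbounded until follows by (F1). Thus $s\sim^{\mathsf b}r$.

*The context.* Fix $N$. The context stores a round count, a sum and a phase. Both counters start at $0$, and the phase starts at $\mathit{wait}$. From $\mathit{wait}$, the context may move to $\mathit{seen}_l$ for any $l\in\{1,\dots,4\}$, adding $1$ to the count and $l$ to the sum. From $\mathit{seen}_l$ it moves to $\mathit{back}$, and from there to $\mathit{wait}$. It becomes absorbing when the count reaches $N$.

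The predicate $\mathit{ok}$ permits the following positions of the component:

- in phase $\mathit{wait}$, the hub and the outcomes;
- in phase $\mathit{seen}_l$, the states $o_l,d_1,\dots,d_i$;
- in phase $\mathit{back}$, the state $d_i$ and the hub.

To keep $\mathit{ok}$ true, a scheduler must record each outcome correctly and exactly once before the next is drawn. Put
$$\psi=\mathit{ok}\ \mathsf U\ \big(\mathit{ok}\wedge\text{count}=N\wedge\text{sum}\ge\tfrac{19}{8}N\big).$$
The index of the outcome has mean $9/4$ under each of $\nu_1,\nu_2,\nu_3$, and mean $5/2$ under $\nu_0$. Its variance is always at most $9/4$. The centred indices are martingale differences, and the threshold is at distance $1/8$ from both means. Chebyshev's inequality gives
$$\mathrm{Val}_{s\parallel t}(\psi)\le144/N,\qquad\mathrm{Val}_{r\parallel t}(\psi)\ge1-144/N.$$
It remains to take $N\ge144/\varepsilon$. ∎

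## 6. Weak bisimulations

### 6.1. Removing internal steps

We reduce the weak case to Theorem 4.3. Let $\mathcal P$ be a PA, and let $Q=S/{\approx}$. A transition $\mu$ of a state in $C\in Q$ is *inert* if $\mu(C)=1$. Otherwise, define a distribution on $Q\setminus\{C\}$ by $\bar\mu(D)=\mu(D)/(1-\mu(C))$.

Call $C$ *divergent* if, from one of its states, some scheduler stays in $C$ forever with positive probability. In that case, by (F2), the formula "always $\varphi_C$" has value $1$ at some state of $C$, and hence at all of them. So every state of a divergent class has an inert transition.

Define a PA $\widehat{\mathcal P}$ on the disjoint union $S\sqcup Q$ as follows.

- A state $s\in C$ has one *exit transition* for each memoryless deterministic scheduler that leaves $C$ almost surely from $s$. This transition is the law of the first state outside $C$. If $C$ is divergent, $s$ also keeps its inert transitions.
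- The state $C\in Q$ has the transition $\bar\mu$ for each non-inert transition $\mu$ of a member of $C$. If $C$ is divergent, it also has a self-loop.

Every state has a transition, since every scheduler leaves a non-divergent class almost surely. Let $\widehat{\mathcal R}$ have the classes $C\cup\{C\}$, which we identify with the elements of $Q$.

**Lemma 6.1.** *The equivalence $\widehat{\mathcal R}$ is exact.*

*Proof.* Let $Y_C$ be the set of values that next-free path formulas take on $C$ in $\mathcal P$. We show by induction on $n$ that every $n$-step event has a constant value on $C\cup\{C\}$ in $\widehat{\mathcal P}$, and that this value lies in $Y_C$. The case $n=0$ is clear. For the step, it suffices to show that, for $c\in\prod_DY_D$, the one-step value $\hat h_z(c)$ in $\widehat{\mathcal P}$ is the same element of $Y_C$ for all $z\in C\cup\{C\}$.

Choose next-free formulas $\psi_D$ with value $c_D$ on $D$. Let $H\in Y_C$ be the value on $C$ of
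$$\varphi_C\ \mathsf U\ \bigvee_{D\ne C}(\varphi_D\wedge\psi_D).$$
At every state of $C$, this is the optimal expected payoff when $c_D$ is paid on first leaving $C$ into $D$, and nothing is paid for staying forever.

Let $H'$ be the maximum of $\bar\mu\cdot c$ over the non-inert transitions in $C$, or $0$ if there are none. The optimality inequality
$$H\ge\mu(C)H+\sum_{D\ne C}\mu(D)c_D$$
gives $H\ge H'$. Conversely, conditional on leaving at a given step by a given transition $\mu$, the expected payoff is $\bar\mu\cdot c\le H'$. Hence $H=H'$.

Every exit transition of $s\in C$ gives $c$ an expectation in $[0,H]$. If $H>0$, a memoryless deterministic scheduler that is optimal from all states leaves $C$ with positive probability from each of them. It therefore leaves almost surely, and its exit transition attains $H$.

So, for every $z\in C\cup\{C\}$, the number $\hat h_z(c)$ equals $\max(c_C,H)$ if $C$ is divergent, and $H$ otherwise. In both cases it belongs to $Y_C$. ∎

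### 6.2. The weak composition theorem

**Theorem 6.2.** *Let each $\mathcal R_j$ be $\approx$, and let $u\mathrel{\mathcal R}u'$. Every stutter-invariant Borel set $E$ of traces, and in particular every next-free LTL formula, satisfies*
$$\mathrm{Val}_u(E)\le g_k\big(\mathrm{Val}_{u'}(E)\big).$$
*The function $g_k$ cannot be lowered at any point.*

*Proof.* Let $\mathbf C=(C_1,\dots,C_k,t)$ be the class of $u$. Both $\mathbf C$ and $u'$ are states of $\widehat{\mathcal P}_1\parallel\dots\parallel\widehat{\mathcal P}_k\parallel\mathcal T$, whose values we denote by $\widehat{\mathrm{Val}}$. Lemma 6.1 and Theorem 4.3 give
$$\widehat{\mathrm{Val}}_{\mathbf C}(E)\le g_k\big(\widehat{\mathrm{Val}}_{u'}(E)\big).$$
It remains to compare the two systems.

*First, $\widehat{\mathrm{Val}}_{u'}(E)\le\mathrm{Val}_{u'}(E)$.* Implement each exit transition by running its scheduler on that component until it leaves its class. Copy all other transitions. This almost surely inserts only finitely many repeated letters at each step, and (F3) turns the resulting strategy into a scheduler.

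*Second, $\mathrm{Val}_u(E)\le\widehat{\mathrm{Val}}_{\mathbf C}(E)$.* Given a scheduler $\sigma$ at $u$, a strategy at $\mathbf C$ maintains a private run of the original system under $\sigma$. It copies moves of the context and records their results. When $\sigma$ selects a transition $\mu$ of a component currently in class $D$, the strategy tosses a private coin.

- With probability $\mu(D)$, it samples the next private state from $\mu$ conditioned on $D$. It takes the self-loop if $D$ is divergent, and takes no real step otherwise.
- With probability $1-\mu(D)$, it takes $\bar\mu$. It then samples the next private state from $\mu$ conditioned on the class reached.

The private run has the law induced by $\sigma$. If only finitely many real steps are taken, then some component eventually stays in a non-divergent class while making infinitely many steps. The steps of a single component, continued arbitrarily if there are finitely many, are governed by a strategy with private randomness. By (F3) and non-divergence, this event has probability zero. So the real trace is almost surely infinite and stutter-equivalent to the private one. This proves the second comparison, and with it the bound.

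Optimality follows from Theorem 4.8, since ${\sim}\subseteq{\approx}$ and the formula used there is next-free. ∎

### 6.3. Taxonomy

The table lists the supremum of the change in maximal probability, over all finite components and contexts. The last row uses Theorem 5.2 and the inclusion ${\sim^{\mathsf b}}\subseteq{\approx^{\mathsf b}}$.

| Equivalence | Components replaced | Properties | Supremum of the error |
|---|---|---|---|
| $\sim_{\mathsf P}$ | any number | LTL | $0$ (known [12, 13]) |
| $\sim$ | $k$ | LTL | $\Delta_k$ |
| $\approx$ | $k$ | next-free LTL | $\Delta_k$ |
| $\sim_i$ | $1$ | until-free LTL of depth at most $n$ | $\Delta_{\lceil(n-1)/i\rceil}$ |
| $\sim_i$, $\sim^{\mathsf b}$, $\approx^{\mathsf b}$ | $1$ | until with propositional operands | $1$ |

## 7. Related work

The equivalences studied here, and the discovery that they are not congruences, come from [13]. That paper responds to the failure by passing to the coarsest congruence inside PCTL equivalence. Lynch, Segala and Vaandrager [10] take the analogous route for trace distributions. Relations in which the test is chosen before the matching transition also appear in [2, 4], and the equivalences induced by qualitative logics are studied in [3]. Mio [11] describes bisimilarity through upper expectations, which are our functions $h_s$. We know of no earlier bound on how far a context can separate PCTL$^*$-equivalent states.

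Quantitative compositional reasoning has been developed for bisimulation metrics [5] and for approximated Pareto curves [15]. There the error of a system is bounded in terms of the errors of its parts, and loops can amplify it [15]. The hypothesis of Theorem 4.3 is a logical equivalence, and its conclusion is uniform over all loops and contexts.

Several analytic ingredients are classical.

- Upper probabilities do not determine upper expectations [14]. For two fixed sets of measures with the same upper probabilities, the bound $g_1(y)=\int_0^1\min(1,y/\theta)\,d\theta$ follows by integrating Markov's inequality. We claim no novelty for this static case.
- The same function $y-y\ln y$ occurs in the prophet inequality of Hill and Kertz [8]. The chain in Proposition 4.9(1) is essentially their extremal stopping problem.
- The distribution $\mu^*$ is a discrete form of the equal-revenue distribution of auction theory; see [7].
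- The first-order argument in Theorem 4.5 is the standard one for the reverse information projection [6, 9].

The static bound does not give Theorem 4.3, even for $k=1$, because the scheduler sees the coins of the context while the component is running. A familiar example (compare [10]) shows the difficulty. Let one process commit invisibly to one of $N$ outcomes in its first step, and let another choose only in its second step. Both give the same value to every set of label sequences. Yet if a context draws a random target between the two steps, they hit it with maximal probabilities $1/N$ and $1$. The new ingredient is the operator $K_V$ attached to the spectrum of each class, which uses the equivalence at every intermediate state.

## 8. Conclusion and future work

For finite automata under interleaving, PCTL and PCTL$^*$ equivalence fail to be congruences in very different ways. Replacing a component by a PCTL-equivalent one can almost reverse the probability of an until property. Replacing $k$ components by PCTL$^*$-equivalent ones costs at most $k$ nats over the entire run, and its worst effect on maximal probabilities is exactly $g_k$.

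Three questions remain open. The proof of Proposition 4.2 moves one component at a time, so it does not determine the optimal bound when several replaced components move synchronously. Lemma 3.3 chooses continuations independently for different classes, and it is not clear what replaces it for the simulation preorders of [13]. Finally, we have not treated countable state spaces, where a class need not be defined by a single formula.
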